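# Sharp Tree Metric Recovery by the Hyperbolic Diffusion Distance: All Exponents and Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolic diffusion distance (HDD) is designed to recover a tree metric hidden in data. Its existing guarantee gives a snowflake of that metric, requires the parameter $\alpha$ to be below $1/2$, and assumes that the diffusion operator approximates a heat kernel. We determine HDD for every $\alpha\in(0,1)$, directly for finite operators, up to constant factors and an explicit discretization error. For one-dimensional trees, HDD has logarithmic distortion at $\alpha=1/2$. For $\alpha>1/2$ it recovers a different tree metric, which is contracted near the leaves. Replacing the sum over scales by a maximum at $\alpha=1/2$ gives constant distortion for the original metric. The results apply to $n$ noisy samples down to resolution of order $\log n/n$, and extend to fractal trees and locally doubling measures.

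## 1. Introduction

Hierarchies are naturally modeled by trees, and trees are well represented in hyperbolic space (Sarkar, 2011; Nickel & Kiela, 2017). Often the tree is unknown and only affinities between observations are available. For this situation, Lin et al. (2023) introduced the hyperbolic diffusion embedding (HDE) and the associated distance, HDD. Their main theorem states that, for $0<\alpha<1/2$ and sufficiently many points and scales, HDD is equivalent to the power $d_{\mathcal T}^{2\alpha}$ of the hidden tree metric. The construction has since been used to learn tree-Wasserstein distances (Lin et al., 2025a;b).

This theorem leaves three questions open. It excludes $\alpha=1/2$, the value used in the experiments of Lin et al. (2023) and in the construction of Lin et al. (2025a). It yields a snowflake, which in general is not a tree metric. Finally, it is argued for a continuous kernel. The passage to the computed matrix is an assumption, and no bound on the number of points or scales is given.

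In this paper we answer all three. The underlying picture is that diffusion at spatial scale $r$ sees the tree with its terminal parts of height less than $r$ erased. HDD is comparable to a weighted sum of the metrics of these trimmed trees.

The analysis has three steps. First, we bound the speed at which the square root of the diffusion kernel changes in time. Second, we use the fact that this square root is a supersolution of the heat equation to turn the time bound into a Lipschitz bound in space. Last, we obtain matching lower bounds from the reciprocity of electrical potentials. None of the steps requires the finite operator to converge to a limit.

Our contributions are the following. First, we give a two-sided formula for HDD on the whole range $0<\alpha<1$, under geometric conditions on the graph (Theorem 1). Second, we identify the best exponent and its exact order of distortion, and show that the same embedding has constant distortion in the maximum product metric (Corollaries 1 and 2, Theorem 2). Third, we prove these statements for the operator built from samples, with explicit orders for the sample size and the number of scales (Theorem 3).

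## 2. Background

**Diffusion on a Weighted Graph.** Consider nodes $1,\dots,n$ with masses $m_i>0$ and conductances $c_{ij}=c_{ji}\ge0$, with loops allowed. Set
$$
\mathcal Lf(i)=\sum_jc_{ij}(f_i-f_j),\qquad \mathbf Lf(i)=m_i^{-1}\mathcal Lf(i),\qquad \mathbf P^t=e^{-t\mathbf L}.
$$
The rows of $\mathbf P^t$ are probability vectors. Their unnormalized Hellinger distance is
$$
H_t(i,j)=\Big\|\sqrt{\mathbf P^t(i,\cdot)}-\sqrt{\mathbf P^t(j,\cdot)}\Big\|_2\le\sqrt2 .
$$
It dominates the total variation distance and is non-increasing in $t$.

**Metric Trees.** Let $(\mathcal T,d)$ be a compact real tree, for example a finite tree whose edges are intervals. We write $[x,y]$ for the segment joining $x$ and $y$. A *branch at $s$* is a component of $\mathcal T\setminus\{s\}$. We root the tree at the midpoint $o$ of a longest segment, and call $w$ a *descendant* of $s$ if $s\in[o,w]$. The *height* $\rho(s)$ is the largest distance from $s$ to a descendant. Define
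$$
d_r(x,y)=\operatorname{length}\{s\in[x,y]:\rho(s)\ge r\}.
$$
This is the distance that survives trimming the tree by $r$, an operation studied by Evans et al. (2006).

## 3. Problem Formulation

Each node $i$ has a hidden position $x_i\in\mathcal T$. Fix a resolution $0<h\le1$. For $s,s'\in\mathcal T$, put
$$
B(s,r)=\{i:d(x_i,s)\le r\},\qquad V(s,r)=\sum_{i\in B(s,r)}m_i,\qquad \Psi(s,r)=rV(s,r),
$$
and $\langle s,s'\rangle=1+d(s,s')/h$. We abbreviate $V_i=V(x_i,h)$ and $d_{ij}=d(x_i,x_j)$. The quantity $\Psi(s,r)$ plays the role of the time needed to diffuse over distance $r$.

We impose two conditions, with constants $A,D\ge1$. The first is *local doubling*: for all $s\in\mathcal T$ and $h\le r\le R$,
$$
V(s,R)\le A(R/r)^De^{DR}\,V(s,r),\qquad A^{-1}\le V(s,1)\le A. \tag{A1}
$$
This permits exponential growth at large scales. The second is *locality of the conductances*: for all $i,j$,
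$$
A^{-1}\mathbf 1\{d_{ij}\le3h\}\le\frac{hV_iV_j}{m_im_j}\,c_{ij}\le A\langle x_i,x_j\rangle^{-11D}e^{-Dd_{ij}}. \tag{A2}
$$

We write $\lesssim$ and $\asymp$ for inequalities up to constants that depend only on $A$, $D$ and the parameter $\alpha$ below. In particular, the constants do not otherwise depend on $n$, $h$ or the tree. The graph is *$\beta$-regular* if $\Psi(s,r)\asymp r^\beta$ for all $s$ and $h\le r\le1$. In that case constants may also depend on $\beta$ and on this comparison. One-dimensional trees have $\beta=2$.

Our goal is to express HDD in terms of the tree. Section 5 verifies (A1) and (A2) in two contexts: kernels built from observations, and discretizations of the heat kernel of a given tree.

## 4. Hyperbolic Diffusion Distance

Fix $0<\alpha<1$ and a maximal scale $K$, possibly infinite. The HDE of Lin et al. (2023) sends node $i$ to the points
$$
\Big(\sqrt{\mathbf P^{2^{-k}}(i,\cdot)},\;2^{k\alpha-2}\Big),\qquad 0\le k\le K,
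$$
of the Poincaré half-space $\mathbb H^{n+1}$. Adding the hyperbolic distances over the scales gives
$$
d_{\rm HDD}(i,j)=\sum_{k=0}^K2\sinh^{-1}\!\big(2^{1-k\alpha}H_{2^{-k}}(i,j)\big).
$$
We also consider the $\ell_\infty$ product metric on the same embedding, which has the same computational cost:
$$
d_{\max}(i,j)=\max_{0\le k\le K}2\sinh^{-1}\!\big(2^{1-k\alpha}H_{2^{-k}}(i,j)\big).
$$
Both distances are bounded in terms of $\alpha$ alone. We therefore truncate tree distances at $1$, as is also done in the appendix of Lin et al. (2023).

## 5. Theoretical Justification

For distinct nodes $i,j$, write $x=x_i$, $y=x_j$ and $\delta=\min\{1,d(x,y)+h\}$. Define
$$
\Phi=\Psi(x,\delta)^\alpha+\int_\delta^1d_r(x,y)\,\frac{\Psi(x,r)^\alpha}{r^2}\,dr,\qquad J=\int_\delta^1\frac{\Psi(x,r)^\alpha}{r^2}\,dr .
$$
The first term of $\Phi$ accounts for the times at which the two diffusions are still apart. The integral accounts for the later times.

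**Theorem 1.** *Assume (A1) and (A2), and let $0<\alpha<1$. There is a constant $c_0>0$ such that, for all $i\ne j$ with $2^{-K}\le c_0\Psi(x,\delta)$,*
$$
\Psi(x,\delta)^\alpha\lesssim d_{\rm HDD}(i,j)\lesssim\Psi(x,\delta)^\alpha+\delta J. \tag{1}
$$
*More precisely,*
$$
\Phi\lesssim d_{\rm HDD}(i,j)+hJ,\qquad d_{\rm HDD}(i,j)\lesssim\Phi+h\log(2\delta/h)\,J. \tag{2}
$$

In the next three statements, the graph satisfies (A1) and (A2) and is $\beta$-regular, and $K\ge\beta\log_2(1/h)+C$ for a sufficiently large constant $C$. Set $\rho^*(s)=\min\{1,\max\{\rho(s),\delta\}\}$.

**Corollary 1.** *Let $\gamma=\alpha\beta$. The following hold for all $i\neq j$.*

*(i) If $\gamma<1$, then $d_{\rm HDD}\asymp\delta^\gamma$.*

*(ii) If $\gamma=1$, then $\delta\lesssim d_{\rm HDD}\lesssim\delta\log(2/\delta)$. With $e_h=h\log^2(2/h)$,*
$$
d_{\rm HDD}+e_h\asymp\delta+\int_{[x,y]}\log\frac{\rho^*(s)}{\delta}\,ds+e_h .
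$$

*(iii) If $\gamma>1$, then with $e_h=h\log(2/h)$,*
$$
d_{\rm HDD}+e_h\asymp\min\{1,d^{(\gamma)}(x,y)\}+e_h,\qquad d^{(\gamma)}(x,y)=\int_{[x,y]}\min\{1,\rho(s)\}^{\gamma-1}ds .
$$

For $\beta=2$, part (i) is a finite and uniform version of the theorem of Lin et al. (2023). Parts (ii) and (iii) cover the remaining values of $\alpha$. Note that $d^{(\gamma)}$ is itself a tree metric.

By the *distortion* of HDD we mean the largest value of $d_{\rm HDD}/\delta$ over pairs of distinct nodes, divided by the smallest.

**Corollary 2.** *Let $\mathcal T$ have diameter $1$, and let $h$ be sufficiently small. If $\alpha=1/\beta$, the distortion of HDD is of exact order $\log(1/h)$. For any other fixed $\alpha$, it is at least a positive power of $1/h$.*

This supports the empirical choice $\alpha=1/2$. It also shows that no fixed $\alpha$ gives distortion bounded independently of the resolution. The loss comes from summing over the scales, and it can be removed.

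**Theorem 2.** *If $\alpha=1/\beta$, then $d_{\max}(i,j)\asymp\min\{1,d_{ij}+h\}$ for all $i\ne j$.*

We turn to observational data. Given a symmetric affinity matrix $\mathbf W$, apply the double normalization of Coifman & Lafon (2006):
$$
\widetilde{\mathbf W}=\mathbf S^{-1}\mathbf W\mathbf S^{-1},\qquad \mathbf Q=\mathbf D^{-1}\widetilde{\mathbf W},\qquad \mathbf L=h^{-(D+1)}(\mathbf I-\mathbf Q). \tag{3}
$$
Here $\mathbf S$ and $\mathbf D$ are the diagonal matrices of row sums of $\mathbf W$ and $\widetilde{\mathbf W}$.

**Theorem 3.** *Let $\mathcal T$ have diameter $1$. Let $\nu$ be a probability measure giving every ball of radius $r\le1$ a mass between $A^{-1}r^D$ and $Ar^D$. Draw $x_1,\dots,x_n$ independently from $\nu$, and suppose $nh^D\ge C\log n$, where $C=C(A,D)$. With probability at least $1-1/n$, the following holds simultaneously for all symmetric $\mathbf W$ with*
$$
A^{-1}\mathbf 1\{d_{ij}\le3h\}\le\mathbf W_{ij}\le A(1+d_{ij}/h)^{-11D}. \tag{4}
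$$
*The operator (3) comes from a $(D+1)$-regular graph satisfying (A1) and (A2), with constants depending only on $A$ and $D$. Hence all the results above apply, with $K=O(\log n)$ scales.*

For the Gaussian kernel $\mathbf W_{ij}=\exp(-\tilde d_{ij}^{\,2}/h^2)$, condition (4) asks that the observed distances satisfy
$$
\tilde d_{ij}^{\,2}\le h^2\log A\ \text{ when }d_{ij}\le3h,\qquad \tilde d_{ij}^{\,2}\ge h^2\big(11D\log(1+d_{ij}/h)-\log A\big).
$$
For large $A$, this covers bi-Lipschitz images of $\mathcal T$ in any dimension, with adversarial noise of size $O(h)$. It also covers folded trees, in which remote points are observed at distance only $O(h\sqrt{\log(1/h)})$. For $D=1$ we may take $h\asymp\log n/n$, the order of the largest gap between samples on an interval. At $\alpha=1/2$, HDD then has distortion of order $\log n$, while $d_{\max}(i,j)\asymp d_{ij}+\log n/n$.

For the continuous heat kernel, the error terms disappear.

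**Corollary 3.** *Let $\mathcal T$ have finitely many edges. Let $\nu$ be a finite measure whose ball volumes $V$ satisfy (A1) for all $0<r\le R$. Define $d_{\rm HDD}$ and $d_{\max}$, with $K=\infty$, from the heat kernel of the form $\int|f'|^2ds$ on $L^2(\nu)$. Then $d_{\rm HDD}\asymp\Phi$ for all $x\neq y$, with $\delta=\min\{1,d(x,y)\}$. In the regular case, Corollary 1 and Theorem 2 hold with $h=e_h=0$.*

Length measure qualifies, with $\beta=2$ and constants depending only on $\alpha$, the maximal degree and the shortest edge. All proofs are in Appendices A–C.

We end this section with two remarks. The first concerns earlier work. Multi-scale diffusion distances, and the summation over dyadic times that produces a snowflake, are due to Leeb & Coifman (2016). The time scale $rV(s,r)$ and the Lipschitz continuity of potentials come from the theory of resistance forms (Kumagai, 2004; Kigami, 2012). Baudoin et al. (2025) prove heat kernel gradient bounds on continuous trees with uniform volume growth. Calder et al. (2022) prove Lipschitz estimates for graph Poisson equations on sampled manifolds. To our knowledge, the trimmed-tree formula and the finite-sample Hellinger bounds are new.

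The second concerns scope. We use $\mathbf P=e^{-\mathbf L}$, which for $D=1$ is the continuous-time counterpart of $\mathbf Q^{1/h^2}$. This is the time normalization under which $\mathbf P^t$ can approximate a heat kernel at time $t$, as Lin et al. (2023) assume. We make no claim about fractional powers of $\mathbf Q$ itself, which need not have non-negative entries.

## 6. Conclusion

We have described HDD for all admissible exponents in terms of trimmed trees, with constants that are uniform in the sample size. The description explains why $\alpha=1/2$ is the best choice for one-dimensional trees, and shows that the maximum over scales recovers the tree metric itself. We do not know whether the logarithm in the error term of (2) is necessary, or what replaces the formula when local doubling fails.

## A. Graph Preliminaries

Conditions (A1) and (A2) are assumed throughout Appendices A and B. In geometric expressions we identify a node $k$ with its position $x_k$. We write $\bar d=d+h$ and
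$$
\mathcal E(f,g)=\tfrac12\sum_{k,l}c_{kl}(f_k-f_l)\overline{(g_k-g_l)}=\sum_k\mathcal Lf(k)\,\overline{g_k}.
$$
Also $\mathcal E(f)=\mathcal E(f,f)$ and $\|f\|_m^2=\sum_km_k|f_k|^2$.

Let $\sigma_s(k)=m_k\mathbf 1_{B(s,h)}(k)/V(s,h)$, and let $\sigma_sf$ be the corresponding average of $f$. By (A1), if $h\le r\le1$, balls of radii in $[r,Cr]$ whose centers are within $Cr$ of each other have comparable volumes. We use this without comment.

### A.1. Conductances

**Lemma A.1.** *Let $\tau_k=m_k/\sum_lc_{kl}$ and $q_{kl}=\tau_kc_{kl}/m_k$.*

*(a) $V(s',h)\lesssim\langle s,s'\rangle^DV(s,h)$, and $\sum_lm_l\sigma_l(k)\asymp m_k$.*

*(b) If $d(s,s')\le h$, then $c_{kl}\gtrsim h^{-1}\sigma_s(k)\sigma_{s'}(l)$.*

*(c) $\tau_k\asymp hV_k$ and $\sum_lq_{kl}\langle k,l\rangle^{2D}\lesssim1$. For a constant $\eta\in(0,1)$, we have $q_{kl}\ge\eta\sigma_s(l)$ whenever $k\in B(s,h)$.*

*(d) For every $s$, $\sum_{k,l:\,s\in[k,l]}c_{kl}\langle k,l\rangle^{3D}\lesssim1/h$.*

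*Proof.* If $d(s,s')\le1$, apply (A1) to $V(s',h)\le V(s,\bar d(s,s'))$. Otherwise use $V(s',h)\le A$ and $V(s,h)\gtrsim h^D$. The second claim of (a) holds because $V_l\asymp V_k$ for $l\in B(k,h)$. Part (b) is the lower bound in (A2).

Group the nodes $l$ according to the integer part $p$ of $\langle l,s\rangle$. By (A1) and (a),
$$
\sum_l\frac{m_l}{V_l}\langle l,s\rangle^{-4D}e^{-Dd(l,s)}\lesssim\sum_{p\ge1}p^{-2D}\lesssim1. \tag{5}
$$
With (A2), this gives $\sum_lc_{kl}\langle k,l\rangle^{2D}\lesssim m_k/(hV_k)$. Together with (b), this proves (c).

If $s\in[k,l]$, then $d_{kl}=d(k,s)+d(s,l)$ and $\langle k,l\rangle^2\ge\langle k,s\rangle\langle l,s\rangle$. So the sum in (d) is at most $A/h$ times the square of the sum in (5). ∎

Put $q'_{kl}=q_{kl}-\eta\sigma_k(l)\ge0$. The next lemma transfers estimates from averages to individual nodes.

**Lemma A.2.** *Let $1\le p\le2D$, $b\ge0$ and $s\in\mathcal T$. If non-negative numbers $a_k$ satisfy*
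$$
a_k\le(1+\eta/2)\sum_lq'_{kl}a_l+b\langle k,s\rangle^p\qquad\text{for all }k,
$$
*then $a_k\lesssim b\langle k,s\rangle^p$.*

*Proof.* Let $\omega_k=(1+\theta d(k,s)/h)^p$ with $0<\theta\le1$. By convexity,
$$
\omega_l/\omega_k\le(1+\theta d_{kl}/h)^p\le1+\theta\langle k,l\rangle^p.
$$
For a small constant $\theta$, Lemma A.1(c) gives $\sum_lq'_{kl}\omega_l\le(1-\eta/2)\omega_k$. Hence $M=\max_ka_k/\omega_k$ satisfies $M\le(1-\eta^2/4)M+b\theta^{-p}$. ∎

### A.2. Energy

For a segment $[a,b]$, let $\pi_{ab}(w)$ be the distance from $a$ to the projection of $w$ on $[a,b]$. The cutoff in part (d) below follows Baudoin et al. (2025, Lemma 3.3).

**Lemma A.3.** *Let $h\le r\le1$.*

*(a) $|\sigma_sf-\sigma_{s'}f|^2\lesssim\bar d(s,s')\,\mathcal E(f)$.*

*(b) $|\sigma_sf|^2\lesssim r\mathcal E(f)+\|f\|_m^2/V(s,r)$.*

*(c) $\mathcal E(\pi_{ab})\lesssim d(a,b)$.*

*(d) There is a function $0\le\chi_{s,r}\le1$, equal to $1$ on $B(s,r)$ and to $0$ outside $B(s,3r)$, with $\mathcal E(\chi_{s,r})\lesssim1/r$.*

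*Proof.* (a) If $d(s,s')\le h$, Jensen's inequality and Lemma A.1(b) give
$$
|\sigma_sf-\sigma_{s'}f|^2\lesssim h\sum_{k\in B(s,h)}\sum_lc_{kl}|f_k-f_l|^2 .
$$
Otherwise divide $[s,s']$ into equal steps of length in $[h/2,h]$ and apply Cauchy–Schwarz. Each node belongs to at most five of the balls involved.

(b) By (a), $|\sigma_sf|^2\lesssim\sigma_k(|f|^2)+r\mathcal E(f)$ for $k\in B(s,r)$. Average over these $k$ with weights $m_k$, and use Lemma A.1(a).

(c) The difference $|\pi_{ab}(k)-\pi_{ab}(l)|$ is the length of $[a,b]\cap[k,l]$, which is at most $d_{kl}$. By Lemma A.1(d),
$$
\mathcal E(\pi_{ab})\le\int_{[a,b]}\sum_{k,l:\,s\in[k,l]}c_{kl}d_{kl}\,ds\lesssim d(a,b).
$$

(d) Let $Z$ be the set of points at distance $2r$ from $s$ that lie on a segment of length $3r$ starting at $s$. Choose one such segment for each $z\in Z$. The balls of radius $r$ about their far endpoints are disjoint, lie in $B(s,4r)$, and have volume $\gtrsim V(s,4r)$. Hence $|Z|\lesssim1$.

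Let $z^-$ be the midpoint of $[s,z]$, and set $\chi_{s,r}=1-r^{-1}\max_{z\in Z}\pi_{z^-z}$, where an empty maximum is $0$. This function has the required values, and its energy is at most $r^{-2}\sum_z\mathcal E(\pi_{z^-z})\lesssim1/r$. ∎

By Lemmas A.1(b) and A.3(a), only constants have zero energy. So the graph is connected, and $\mathbf P^t$ has positive entries for $t>0$.

### A.3. Potentials

For $x,y\in\mathcal T$, let $v_{xy}$ solve $\mathcal Lv_{xy}=\sigma_y-\sigma_x$. It is unique up to an additive constant. We write $\operatorname{osc}v=\max v-\min v$.

**Lemma A.4.**

*(a) If $\lambda\ge0$, $(\mathcal L+\lambda m)v=\sigma_y-\sigma_x$ and $\sum_km_kv_k=0$, then $\|v\|_\infty\le\operatorname{osc}v\lesssim\bar d(x,y)$.*

*(b) If $\|\mathcal Lu\|_1\lesssim1$ and $|\mathcal Lu(k)|\lesssim m_k/V_k$ for all $k$, then $|\sigma_{s'}u-\sigma_su|\lesssim\bar d(s,s')$ and $|u_k-\sigma_su|\lesssim\bar d(k,s)$. This applies to $u=v_{xy}$.*

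*(c) If $s$ is the projection of $w$ on $[x,y]$, then $|\sigma_wv_{xy}-\sigma_sv_{xy}|\lesssim h$.*

*(d) If $x,s,s',y$ lie on $[x,y]$ in this order, then $\sigma_{s'}v_{xy}-\sigma_sv_{xy}\ge c\,d(s,s')-Ch$ for constants $c,C>0$.*

*Proof.* (a) The maximum of $v$ is non-negative. At a maximizer $k\notin B(y,h)$ we have $0\le\mathcal Lv(k)\le0$, so all neighbors of $k$ are maximizers. By connectivity, some maximizer $k$ lies in $B(y,h)$. There, Lemma A.1(b) gives
$$
h^{-1}\sigma_y(k)(v_k-\sigma_yv)\lesssim\mathcal Lv(k)\le\sigma_y(k).
$$
Thus $\max v\le\sigma_yv+Ch$, and likewise $\min v\ge\sigma_xv-Ch$. The number $X=\sigma_yv-\sigma_xv$ equals $\mathcal E(v)+\lambda\|v\|_m^2$. By Lemma A.3(a), $X^2\lesssim\bar d(x,y)X$, which proves (a).

(b) The first bound follows from $\sigma_{s'}u-\sigma_su=\sum_kv_{ss'}(k)\mathcal Lu(k)$ and (a). Moreover,
$$
u_k=\sum_lq'_{kl}u_l+\eta\sigma_ku+\tau_k\mathcal Lu(k)/m_k ,
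$$
and the last term is $O(h)$. Apply Lemma A.2 to $|u_k-\sigma_su|$ with $p=1$.

(c) Suppose $w\ne s$, and let $S$ be the branch at $s$ containing $w$. Then $x,y\notin S$. Normalize $v=v_{xy}$ and $v'=v_{sw}$ by $\sigma_sv=\sigma_sv'=0$. By (b), $|v_k|+|v'_k|\lesssim\bar d(k,s)$. In the identities
$$
\mathcal E(v,v'\mathbf 1_S)=(\sigma_y-\sigma_x)(v'\mathbf 1_S),\qquad \mathcal E(v\mathbf 1_{S^c},v')=(\sigma_w-\sigma_s)(v\mathbf 1_{S^c}),
$$
only nodes of $B(s,h)$ contribute to the right sides. So both quantities are $O(h)$. Their sum differs from $\mathcal E(v,v')=\sigma_wv$ only through pairs $k\in S$, $l\notin S$. Each such pair has $s\in[k,l]$ and contributes $O(c_{kl}h^2\langle k,l\rangle^2)$. The total is $O(h)$ by Lemma A.1(d).

(d) By symmetry of $\mathcal E$, and by (c) applied to $v_{ss'}$,
$$
\sigma_{s'}v_{xy}-\sigma_sv_{xy}=\sigma_yv_{ss'}-\sigma_xv_{ss'}=\mathcal E(v_{ss'})+O(h).
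$$
Also $\mathcal E(v_{ss'},\pi_{ss'})=(\sigma_{s'}-\sigma_s)\pi_{ss'}\ge d(s,s')-2h$. If $d(s,s')\ge4h$, Cauchy–Schwarz and Lemma A.3(c) give $\mathcal E(v_{ss'})\gtrsim d(s,s')$. Otherwise $\mathcal E(v_{ss'})\ge0$ suffices. ∎

## B. Theoretical Analysis: Proof of Theorem 1

Let $0<t\le1$. For a target node $z$, put
$$
f_k=\sqrt{\mathbf P^t(k,z)},\qquad \dot f_k=\partial_tf_k,\qquad \hat f(s)=\sqrt{\sigma_s(f^2)}.
$$
We suppress $z$, and $\|\cdot\|$ without a subscript denotes the $\ell_2$ norm in $z$. Thus $\|f_k\|=\|\hat f(s)\|=1$ and $H_t(k,l)=\|f_k-f_l\|$. We also set $\hat H_t(s,s')=\|\hat f(s)-\hat f(s')\|$. This is the Hellinger distance between $\sigma_s\mathbf P^t$ and $\sigma_{s'}\mathbf P^t$.

### B.1. Regularity in Time

The following proof combines resolvent localization, in the manner of Stewart (1974), with the inequality of Glaeser (1963) for non-negative functions.

**Lemma B.1.** *For every node $k$, $\|\dot f_k\|\lesssim1/t$.*

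*Proof. Step 1: the resolvent.* We claim that there is a constant $\lambda_0$ such that
$$
\|(\lambda+\mathbf L)^{-1}\|_{\infty\to\infty}\lesssim1/|\lambda|\qquad(\operatorname{Re}\lambda\ge0,\ |\lambda|\ge\lambda_0). \tag{6}
$$
Let $(\lambda+\mathbf L)u=\phi$ with $\|\phi\|_\infty\le1$, and let $U=\|u\|_\infty=|u_i|$. The equation at $i$ gives
$$
|1+\lambda\tau_i|\,U\le\tau_i+(1-\eta)U+\eta|\sigma_iu|.
$$
If $|\lambda|\Psi(i,h)\ge1$, then $|1+\lambda\tau_i|-1\gtrsim|\lambda|\tau_i$, and $U\lesssim1/|\lambda|$ follows. Otherwise $\tau_i\lesssim1/|\lambda|$, and
$$
U\le|\sigma_iu|+C/|\lambda|. \tag{7}
$$

In this case, let $r$ be the largest number $2^ph$, with $p\ge0$ an integer, such that $|\lambda|\Psi(i,r)<1$. Let $N\ge1$ be a parameter, on which the constants below do not depend. By (A1), taking $\lambda_0$ to be a large multiple of $N^{D+1}$ ensures $Nr\le1$. Then $|\lambda|\Psi(i,r)\asymp1$.

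Put $\chi=\chi_{i,Nr}$, $g=\chi u$ and $Q=\mathcal E(g)+|\lambda|\|g\|_m^2$. Expanding gives
$$
(u_k-u_l)\overline{(\chi_kg_k-\chi_lg_l)}-|g_k-g_l|^2=(\chi_k-\chi_l)(u_k\bar g_l-u_l\bar g_k).
$$
The last factor has modulus at most $2U|g_k-g_l|+U^2|\chi_k-\chi_l|$. Test the equation against $\chi g$. Since $\operatorname{Re}\lambda\ge0$,
$$
\frac Q{\sqrt2}\le\big|\mathcal E(g)+\lambda\|g\|_m^2\big|\le2U\sqrt{\mathcal E(\chi)Q}+U^2\mathcal E(\chi)+\sqrt{V(i,3Nr)\,Q/|\lambda|}.
$$
Hence $Q\lesssim U^2/(Nr)+N^DV(i,r)/|\lambda|$. By Lemma A.3(b),
$$
|\sigma_iu|^2=|\sigma_ig|^2\lesssim rQ\lesssim U^2/N+N^D/|\lambda|^2.
$$
Fixing $N$ large and using (7) proves (6).

*Step 2: the semigroup.* We use the following standard fact (Pazy, 1983, Section 2.5). If, in some operator norm, $\lambda(\lambda+\mathbf B)^{-1}$ is bounded by $M$ for $\operatorname{Re}\lambda>0$, then $t\mathbf Be^{-t\mathbf B}$ is bounded for $t>0$ by a constant depending only on $M$. Applied to $\mathbf B=\mathbf L+\lambda_0$, it gives $\|\mathbf L\mathbf P^t\|_{\infty\to\infty}\lesssim1/t$ for $t\le2$. Since $\mathbf L^p\mathbf P^t=(\mathbf L\mathbf P^{t/p})^p$,
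$$
\sum_z|\partial_t^p\mathbf P^t(k,z)|\lesssim t^{-p}\qquad(p=2,3,\ t\le2). \tag{8}
$$

*Step 3: the square root.* Write $u(t)=\mathbf P^t(k,z)$ and $M_z=\sup_{[t/2,3t/2]}|u''|$. We have $M_z\le|u''(t/2)|+\int_{t/2}^{3t/2}|u'''|$, so (8) gives $\sum_zM_z\lesssim t^{-2}$. Positivity of $u(t\pm s)$ gives $|u'(t)|\le u(t)/s+sM_z/2$ for $0<s\le t/2$. Taking $s=(4/t^2+M_z/u(t))^{-1/2}$ yields
$$
4\dot f_k^2=\frac{u'(t)^2}{u(t)}\le\frac94\Big(\frac{4u(t)}{t^2}+M_z\Big).
$$
Sum over $z$. ∎

### B.2. Regularity in Space

Define
$$
\Lambda_t(s)=\inf_{h\le r\le1}\Big(\frac1r+\frac{V(s,r)}t\Big).
$$

**Proposition B.2.** *Let $x,y\in\mathcal T$, $h\le r\le1$ and $d(x,y)\le r$. There is a function $Y\ge0$ of $z$, with $\|Y\|\lesssim\Psi(x,r)/t$, such that for every $z$,*
$$
|\hat f(x)-\hat f(y)|\lesssim\frac{\bar d(x,y)}r\big(\hat f(x)+\hat f(y)+Y\big). \tag{9}
$$
*Consequently, $\hat H_t(x,y)\lesssim\bar d(x,y)\Lambda_t(x)$ for all $x,y\in\mathcal T$.*

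*Proof.* The heat equation reads $\mathcal L(f^2)=-2mf\dot f$. Expanding the left side shows that
$$
\kappa_k:=\mathcal Lf(k)+m_k\dot f_k=\sum_lc_{kl}\frac{(f_k-f_l)^2}{2f_k}\ge0 .
$$
This defect controls the gap between the two averages of $f$. Indeed, by Lemma A.1(b),
$$
h\kappa_k\gtrsim\sigma_s(k)\Big(\frac{f_k^2+\hat f(s)^2}{2f_k}-\sigma_sf\Big)\ge\sigma_s(k)\big(\hat f(s)-\sigma_sf\big),
$$
and therefore
$$
0\le\hat f(s)-\sigma_sf\lesssim h\sum_{k\in B(s,h)}\kappa_k . \tag{10}
$$

Let $\lambda=1/\Psi(x,r)$. For $s\in\{x,y\}$, let $\psi_s\ge0$ solve $(\mathcal L+\lambda m)\psi_s=\sigma_s$. Cauchy–Schwarz for the form $\mathcal E+\lambda\|\cdot\|_m^2$ gives
$$
1=(\sigma_s\chi_{s,r})^2\le(\sigma_s\psi_s)\big(\mathcal E(\chi_{s,r})+\lambda V(s,3r)\big)\lesssim\frac{\sigma_s\psi_s}r .
$$
For $k\in B(s,h)$ we have $\lambda\tau_k\lesssim1$, and the equation at $k$ gives $(1+\lambda\tau_k)\psi_s(k)\ge\eta\sigma_s\psi_s$. So $\psi=\psi_x+\psi_y$ satisfies $\psi\gtrsim r$ on $B(x,h)\cup B(y,h)$.

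The function $v=\psi_y-\psi_x$ has zero $m$-mean. By Lemma A.4(a),
$$
|v|\le C\,\frac{\bar d(x,y)}r\,\psi \tag{11}
$$
on these two balls. Outside them, $\mathcal L+\lambda m$ annihilates both $v$ and $\psi$. The maximum principle extends (11) to all nodes.

Put $Y=\sum_km_k\psi_k|\dot f_k|$. Since $\sum_km_k\psi_k=2/\lambda$, Lemma B.1 gives the bound on $\|Y\|$. Testing $(\mathcal L+\lambda m)f=\kappa+\lambda mf-m\dot f$ against $\psi$ gives
$$
\sum_k\psi_k(\kappa_k+\lambda m_kf_k)\le\sigma_xf+\sigma_yf+Y. \tag{12}
$$
Testing it against $v$, and using (11), (12) and $\kappa\ge0$, gives
$$
|\sigma_yf-\sigma_xf|\lesssim\frac{\bar d(x,y)}r(\sigma_xf+\sigma_yf+Y).
$$
By (10), (12) and the lower bound on $\psi$, replacing $\sigma_sf$ with $\hat f(s)$ on the left costs at most $C(h/r)(\sigma_xf+\sigma_yf+Y)$. This proves (9).

Taking norms gives $\hat H_t(x,y)\lesssim\bar d(x,y)(1/r+V(x,r)/t)$. This bound is trivial when $d(x,y)>r$, so we may take the infimum over $r$. ∎

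**Lemma B.3.** *For every node $k$ and every $s\in\mathcal T$, $\|f_k-\hat f(s)\|\lesssim\langle k,s\rangle^D\,h\Lambda_t(s)$.*

*Proof.* Let $g_k=(\sum_lq_{kl}f_l^2)^{1/2}$. The heat equation gives $g_k^2-f_k^2=2\tau_kf_k\dot f_k$, so $|g_k-f_k|\le2\tau_k|\dot f_k|$. By Lemmas A.1 and B.1, and since $\Lambda_t(s)\ge V(s,h)/t$,
$$
\|g_k-f_k\|\lesssim hV_k/t\lesssim\langle k,s\rangle^Dh\Lambda_t(s).
$$
Moreover $g_k^2=\sum_lq'_{kl}f_l^2+\eta\hat f(k)^2$, and the weights sum to one. By the reverse triangle inequality,
$$
|g_k-\hat f(s)|^2\le\sum_lq'_{kl}|f_l-\hat f(s)|^2+\eta|\hat f(k)-\hat f(s)|^2 .
$$
Sum over $z$ and bound the last term by Proposition B.2. It follows that $a_k=\|f_k-\hat f(s)\|^2$ satisfies the hypothesis of Lemma A.2, with $p=2D$ and $b=Ch^2\Lambda_t(s)^2$. ∎

Inside a short branch, the Lipschitz bound improves at large times.

**Proposition B.4.** *Let $S$ be a branch at $y$ all of whose points are within $r$ of $y$, where $h\le r\le1$. For $x\in S$,*
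$$
\hat H_t(x,y)\lesssim\bar d(x,y)\frac{V(y,r)}t+h\Lambda_t(y).
$$

*Proof.* Put $a=\hat f(y)$, $g=f^2-a^2$ and
$$
\omega_k=\sigma_y(k)+h\sum_{l:\,y\in[k,l]}c_{kl}\langle k,l\rangle .
$$
Define the following non-negative functions of $z$:
$$
E^2=\sum_k\omega_k(f_k-a)^2,\qquad F=\sup_{w\in S\cup\{y\}}\hat f(w),\qquad G^2=V(y,r)\sum_{k\in S}m_k\dot f_k^2 .
$$
Lemma A.1(d) gives $\sum_k\omega_k\langle k,y\rangle^{2D}\lesssim1$. With Lemmas B.3 and B.1, we obtain
$$
\|E\|\lesssim h\Lambda_t(y),\qquad\|G\|\lesssim V(y,r)/t,\qquad\sum_k\omega_k|g_k|\lesssim aE+E^2 .
$$
If $k\in S\setminus B(y,h)$, then $B(k,h)\subset S$. By Lemma A.1(a),
$$
\sum_{k\in S}m_kf_k^2\lesssim V(y,h)a^2+\sum_{l\in S}m_l\hat f(l)^2\lesssim V(y,r)F^2 .
$$
Hence $\sum_{k\in S}m_kf_k|\dot f_k|\lesssim FG$.

Fix $w\in S$, and normalize $v=v_{yw}$ by $\sigma_yv=0$. By Lemma A.4, $|v_k|\lesssim\min\{\bar d(w,y),\bar d(k,y)\}$. Comparing $\mathcal E(v,g\mathbf 1_S)$ with $\mathcal E(v\mathbf 1_S,g)$ gives the Green identity
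$$
(\sigma_w-\sigma_y)(g\mathbf 1_S)=-2\sum_{k\in S}m_kv_kf_k\dot f_k+\sum_{k\in S,\,l\notin S}c_{kl}(v_kg_l-v_lg_k).
$$
In the last sum, $|v_k|+|v_l|\lesssim h\langle k,l\rangle$. Also $\sigma_w\mathbf 1_{S^c}\lesssim\sigma_y$, because a node of $B(w,h)$ outside $S$ lies in $B(y,h)$ and can exist only if $d(w,y)\le h$. Since $\sigma_wg=\hat f(w)^2-a^2$, we conclude that
$$
|\hat f(w)^2-a^2|\lesssim\bar d(w,y)FG+aE+E^2. \tag{13}
$$
Taking the supremum over $w$ gives $F\lesssim a+E+rG$.

Write $\bar d=\bar d(x,y)$. For each $z$ there are two cases.

If $rG\le a+E$, then (13) gives $|\hat f(x)^2-a^2|\lesssim(a+E)(\bar dG+E)$. When $E\le a$, divide by $\hat f(x)+a$. When $E>a$, use $|\hat f(x)-a|^2\le|\hat f(x)^2-a^2|$. Either way, $|\hat f(x)-a|\lesssim\bar dG+E$.

If $rG>a+E$, then $F\lesssim rG$, and (9) gives $|\hat f(x)-a|\lesssim\bar d\,(G+Y/r)$.

So $|\hat f(x)-a|\lesssim\bar d\,(G+Y/r)+E$ for every $z$. Take norms. ∎

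### B.3. The Upper Bounds

From now on $i,j,x,y,\delta$ are as in Theorem 1. We write $V(r)=V(x,r)$ and $\Psi(r)=\Psi(x,r)$, and note that $\Psi(R)\ge(R/r)\Psi(r)$ for $R\ge r$. Sums over $t$ run over dyadic times $t\le1$. The arguments of $\sinh^{-1}$ are at most $2\sqrt2$, so
$$
d_{\rm HDD}(i,j)\asymp\sum_{t\ge2^{-K}}t^\alpha H_t(i,j).
$$
The upper bounds are trivial if $\delta=1$. Assume $\delta<1$, and define
$$
\Lambda_t^*=\inf_{\delta\le r\le1}\Big(\frac1r+\frac{V(r)}t\Big),\qquad\Omega(R)=\frac{\Psi(\delta)^\alpha}\delta+\int_\delta^R\frac{\Psi(r)^\alpha}{r^2}\,dr\quad(\delta\le R\le1).
$$
Doubling gives $\Lambda_t(s)\lesssim\Lambda_t^*$ for $s\in[x,y]$, and $\Psi(R)^\alpha/R\lesssim\Omega(R)$. By Fubini's theorem,
$$
\int_{[x,y]}\Omega(\rho^*(s))\,ds\le\Phi. \tag{14}
$$
Lemma B.3 and Proposition B.2 give
$$
|H_t(i,j)-\hat H_t(x,y)|\lesssim h\Lambda^*_t,\qquad H_t(i,j)\lesssim\delta\Lambda_t^*. \tag{15}
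$$

Next, we claim that for $\delta\le R\le1$,
$$
\sum_{t\ge\Psi(\delta)}t^\alpha\min\{\Lambda_t^*,V(R)/t\}\lesssim\Omega(R). \tag{16}
$$
For each $r=2^p\delta\le R$, the times in $[\Psi(r),\Psi(2r))$ have $\Lambda^*_t\le2/r$ and contribute $O(\Psi(r)^\alpha/r)$. These contributions sum to $O(\Omega(R))$. Since $\alpha<1$, the times $t\ge\Psi(R)$ contribute $O(V(R)\Psi(R)^{\alpha-1})=O(\Psi(R)^\alpha/R)$. This proves (16).

As $\Lambda_t^*\lesssim V(1)/t$, the case $R=1$ gives $\sum_{t\ge\Psi(\delta)}t^\alpha\Lambda^*_t\lesssim\Omega(1)$. The times $t<\Psi(\delta)$ contribute $O(\Psi(\delta)^\alpha)$ to HDD. With (15), this proves the upper bound in (1).

For (2), let $b$ be the point of $[x,y]$ nearest to the root, and put $\ell=d(x,b)$. Let $w_p\in[x,b]$ be at distance $2^{-p}\ell$ from $b$. Let $p_0\ge0$ be the first index with $2^{-p_0}\ell\le2h$, so that $p_0\le\log_2(\delta/h)$. By Proposition B.2, $\hat H_t(w_{p_0},b)\lesssim h\Lambda_t^*$.

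For $p<p_0$, we have $d(w_p,w_{p+1})>h$, and the branch at $w_{p+1}$ containing $w_p$ consists of descendants of $w_{p+1}$. Propositions B.2 and B.4 give
$$
\hat H_t(w_p,w_{p+1})\lesssim d(w_p,w_{p+1})\min\{\Lambda_t^*,V(\rho^*(w_{p+1}))/t\}+h\Lambda_t^* .
$$
(If $\rho(w_{p+1})>1$, Proposition B.2 alone gives this.) The function $\rho^*$ is non-decreasing towards $b$, and $[w_{p+1},w_{p+2}]$ has half the length of $[w_p,w_{p+1}]$. So the first term is at most twice the integral of $\min\{\Lambda^*_t,V(\rho^*(s))/t\}$ over $[w_{p+1},w_{p+2}]$.

Sum over $p$, treat $[y,b]$ in the same way, and use (15):
$$
H_t(i,j)\lesssim\int_{[x,y]}\min\{\Lambda_t^*,V(\rho^*(s))/t\}\,ds+h\log(2\delta/h)\,\Lambda_t^* .
$$
By (16) and (14), $d_{\rm HDD}\lesssim\Phi+h\log(2\delta/h)\,\Omega(1)$. Since $\Omega(1)=\Psi(\delta)^\alpha/\delta+J$ and $h\log(2\delta/h)\lesssim\delta$, the upper bound in (2) follows.

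### B.4. The Lower Bounds

**Lemma B.5.** *For each $\varepsilon>0$ there is $N=N(\varepsilon,A,D)$ with the following property. If $Nh\le r\le1$, $t\le\Psi(s,r)/N$ and $\chi=\chi_{s,r}$, then*
$$
\|\mathbf P^t\chi-\chi\|_m^2\le\varepsilon^2V(s,r),\qquad|\sigma_w(\mathbf P^t\chi-\chi)|\le\varepsilon\ \text{ whenever }d(w,s)\le20r .
$$

*Proof.* The spectral theorem gives $\|\mathbf P^t\chi-\chi\|_m^2\le t\mathcal E(\chi)\lesssim V(s,r)/N$ and $\mathcal E(\mathbf P^t\chi-\chi)\le\mathcal E(\chi)\lesssim1/r$. Apply Lemma A.3(b) at $w$ with radius $r/M$, where $1\le M\le N$. This gives
$$
|\sigma_w(\mathbf P^t\chi-\chi)|^2\lesssim1/M+M^D/N.
$$
Choose $M$ large, and then $N$. ∎

**Proposition B.6.** *There is a constant $c_0>0$ such that $H_t(i,j)\ge1/4$ for all $t\le c_0\Psi(\delta)$.*

*Proof.* Let $M$ be a large constant, chosen below. Suppose first that $\delta>Mh$, and put $r=\delta/8$. The balls $B(x,3r)$ and $B(y,3r)$ are disjoint, and $\Psi(x,r)\asymp\Psi(y,r)\asymp\Psi(\delta)$. Apply Lemma B.5 with $\varepsilon=1/4$ at time $t=c_1\Psi(\delta)$, for a small constant $c_1$ independent of $M$. It shows that $\sigma_x\mathbf P^t$ and $\sigma_y\mathbf P^t$ give mass at least $3/4$ to their respective balls. Hence $\hat H_t(x,y)\ge1/2$.

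By Lemma B.3, $H_t(i,j)\ge1/2-Ch/(c_1\delta)$, which is at least $1/4$ if $M$ is large. Monotonicity of $H_t$ covers smaller times.

Suppose now that $\delta\le Mh$. Then $\tau_i\asymp\tau_j\asymp\Psi(\delta)$. Since $\mathbf P^t(k,k)\ge e^{-t/\tau_k}$, both $\mathbf P^t(i,i)$ and $\mathbf P^t(j,j)$ are at least $3/4$ for $t\le c_0\Psi(\delta)$, if $c_0$ is small. ∎

We may assume $c_0\le1/(2A)$. The largest dyadic time $t\le c_0\Psi(\delta)$ is then one of the times used in the embedding, so
$$
d_{\rm HDD}(i,j)\ge d_{\max}(i,j)\gtrsim\Psi(\delta)^\alpha. \tag{17}
$$
This completes the proof of (1). The next proposition detects the trimmed tree at scale $r$.

**Proposition B.7.** *For each $\varepsilon>0$ there is $N$ such that, if $N\delta\le r\le1$ and $t\le\Psi(r)/N$, then*
$$
d_r(x,y)\lesssim r\hat H_t(x,y)+h+\varepsilon\int_{[x,y]}\min\Big\{1,\frac{V(\rho^*(s))}{V(r)}\Big\}\,ds. \tag{18}
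$$
*The implied constant does not depend on $\varepsilon$.*

*Proof.* Take $N\ge32$, and assume $d_r(x,y)>0$. Choose $x',y'\in[x,y]$, with $x'$ closer to $x$, such that both have height at least $r$ and $d(x',y')\ge d_r(x,y)/2$.

A point of height at least $r$ is the midpoint of a segment of length $2r$. For the root this holds by its definition. For any other point, one half descends, and the other follows the path to the root, continuing if necessary along a half of the longest segment.

So there are points $a,b$ with $d(a,x')=d(b,y')=r$, $x'\in[a,y']$ and $y'\in[x',b]$. Their projections $a',b'$ on $[x,y]$ lie in $[x,x']$ and $[y',y]$, respectively. Both $a$ and $b$ are at distance between $r/2$ and $2r$ from every point of $[x,y]$.

For $e\in\{a,b\}$, put $\chi_e=\chi_{e,r/8}$ and $\mu_e=m\chi_e/Z_e$, where $Z_e=\sum_km_k\chi_e(k)\asymp V(r)$. Let $u$ solve $\mathcal Lu=\mu_b-\mu_a$. By the maximum principle, $u$ attains its extreme values on the supports of $\mu_a$ and $\mu_b$. Lemma A.4(b) therefore gives $\operatorname{osc}u\lesssim r$. With $v=v_{xy}$, reversibility yields
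$$
(\mu_b-\mu_a)\mathbf P^tv=\mathcal E(u,\mathbf P^tv)=\mathcal E(\mathbf P^tu,v)=(\sigma_y-\sigma_x)\mathbf P^tu\le Cr\hat H_t(x,y). \tag{19}
$$

We bound the left side from below. By Lemma A.4(d), $\sigma_{b'}v-\sigma_{a'}v\ge c\,d_r(x,y)-Ch$. The distance between the projections of $e$ and $k$ on $[x,y]$ is the length of $[x,y]\cap[e,k]$. So parts (b) and (c) of that lemma give
$$
|v_k-\sigma_{e'}v|\lesssim h+\operatorname{length}\big([x,y]\cap[e,k]\big).
$$
Writing $U_{e,s}=\{k:s\in[e,k]\}$, we obtain from (19)
$$
d_r(x,y)\lesssim r\hat H_t(x,y)+h+\sum_{e\in\{a,b\}}\int_{[x,y]}(\mu_e\mathbf P^t)(U_{e,s})\,ds .
$$

It remains to bound the integrand. Note that $\mu_e\mathbf P^t=m\,\mathbf P^t\chi_e/Z_e$, and that Lemma B.5 applies to $\chi_e$ if $N$ is large. The set $U_{e,s}$ is disjoint from $B(e,3r/8)$. By the first bound of Lemma B.5 and Cauchy–Schwarz, this ball has $\mu_e\mathbf P^t$-mass at least $1-C\varepsilon$. So the integrand is $O(\varepsilon)$, which suffices when $\rho^*(s)\ge r/32$.

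Now let $R=\rho^*(s)<r/32$. Then $e$ is not a descendant of $s$. Hence $U_{e,s}$ consists of descendants of $s$, and it lies in $B(x,2R)$. For $l\in B(x,3R)$ we have $\sigma_l\chi_e=0$. By Lemma A.1(a) and the second bound of Lemma B.5,
$$
\sum_{k\in B(x,2R)}m_k\mathbf P^t\chi_e(k)\lesssim\sum_{l\in B(x,3R)}m_l\,\sigma_l\mathbf P^t\chi_e\lesssim\varepsilon V(R).
$$
Dividing by $Z_e$ proves (18). ∎

**Completion of the proof of Theorem 1.** Only the first inequality in (2) remains. By (17), we may assume $\delta<1$. Given $\varepsilon$, take $N\ge A$ as in Proposition B.7. For $r\in[N\delta,1]$, let $t(r)$ be the largest dyadic time not exceeding $\Psi(r)/N$. Then $t(r)\ge\Psi(\delta)/2\ge2^{-K}$. By (15),
$$
r\hat H_{t(r)}(x,y)\le rH_{t(r)}(i,j)+CNh.
$$

Multiply (18) by $\Psi(r)^\alpha/r^2$ and integrate over $N\delta\le r\le1$. Since $\Psi(2r)\ge2\Psi(r)$, each dyadic time corresponds to a set of $dr/r$-measure at most $\log2$. The first two terms of (18) therefore contribute at most $C_N(d_{\rm HDD}+hJ)$.

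For the last term, note that for $\delta\le R\le1$,
$$
\int_\delta^1\min\Big\{1,\frac{V(R)}{V(r)}\Big\}\frac{\Psi(r)^\alpha}{r^2}\,dr\le\Omega(R)+V(R)\int_R^1\Psi(r)^{\alpha-1}\frac{dr}r\lesssim\Omega(R).
$$
By (14), it contributes at most $C\varepsilon\Phi$, with $C$ independent of $\varepsilon$.

The part of $\Phi$ not covered by this integration is at most $C_N\Psi(\delta)^\alpha$, which is controlled by (17). Altogether,
$$
\Phi\le C_N(d_{\rm HDD}+hJ)+C\varepsilon\Phi .
$$
Choose $\varepsilon=1/(2C)$. ∎

## C. Proofs of the Remaining Results

### C.1. Regular Graphs

**Proof of Corollary 1.** We have $\Psi(r)^\alpha\asymp r^\gamma$. Thus $J\lesssim\delta^{\gamma-1}$, $J\lesssim\log(1/\delta)$ and $J\lesssim1$ in the three cases, respectively. Part (i) and the first claim of (ii) follow from (1). The second claim of (ii) follows from (2) and
$$
\int_\delta^1d_r(x,y)\frac{dr}r=\int_{[x,y]}\log\frac{\rho^*(s)}\delta\,ds.
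$$

For $\gamma>1$, Fubini's theorem gives $\Phi\asymp\delta^\gamma+\min\{1,d^{(\gamma)}\}$. The segment $[x,y]$ consists of two ascending pieces, one of length at least $d(x,y)/2$. Along that piece, the height is at least the distance from its lower endpoint. So $d^{(\gamma)}\gtrsim\min\{1,d\}^\gamma$, and hence $\delta^\gamma\lesssim\min\{1,d^{(\gamma)}\}+h$. Now (iii) follows from (2). ∎

**Proof of Corollary 2.** By (A1), every point of $\mathcal T$ has a node within distance $h$. Nodes near the two ends of a longest segment have $d_{\rm HDD}/\delta\asymp1$. Let $e$ be one of these ends. On $[e,o]$ we have $\rho(s)=d(s,e)$. Consider nodes within $h$ of the endpoints of a subsegment of $[e,o]$ of length $\sqrt h$.

If $\gamma<1$, their ratio $d_{\rm HDD}/\delta$ is of order $h^{(\gamma-1)/2}$.

If $\gamma>1$, take the subsegment ending at $e$. Then $d^{(\gamma)}\lesssim h^{\gamma/2}+h$, so the ratio is $O(h^{(\gamma-1)/2}+\sqrt h\log(2/h))$.

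If $\gamma=1$, take the subsegment ending at $o$. By Corollary 1(ii), the ratio is $\gtrsim\log(1/h)$. The same part shows that all ratios lie between a constant and $C\log(2/h)$. ∎

**Proof of Theorem 2.** The lower bound is (17). For the upper bound, we need $t^{1/\beta}H_t(i,j)\lesssim\delta$ for $t\le1$. This is clear if $t\le\delta^\beta$. Otherwise, taking $r=t^{1/\beta}$ gives $\Lambda_t^*\lesssim t^{-1/\beta}$, and (15) applies. ∎

### C.2. Sampled Data

**Proof of Theorem 3.** A maximal $h/2$-separated subset of $\mathcal T$ has $O(h^{-D})$ points. Consider the balls about these points with radii $2^ph/2\le4$, for integers $p\ge0$. There are $O(n^2)$ of them, and each has expected sample count $\gtrsim nh^D$. By the Chernoff bound, if $C$ is large, then with probability at least $1-1/n$ all these counts are within a factor $2$ of their means.

Every ball of radius $r\in[h,1]$ lies between two of these balls with comparable radii. So on this event,
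$$
|B(s,r)|\asymp nr^D\qquad(s\in\mathcal T,\ h\le r\le1).
$$
Summing (4) over dyadic annuli gives $\mathbf S_{ii}\asymp nh^D$, and hence $\mathbf D_{ii}\asymp(nh^D)^{-1}$.

Set $m_i=h^D\mathbf D_{ii}\asymp1/n$ and $c_{ij}=\widetilde{\mathbf W}_{ij}/h$. The generator of this graph is exactly (3). We have $V(s,r)\asymp\min\{1,r\}^D$ for $r\ge h$, which gives (A1) and $(D+1)$-regularity. Finally,
$$
\frac{hV_iV_j}{m_im_j}\,c_{ij}\asymp n^2h^{2D}\,\widetilde{\mathbf W}_{ij}\asymp\mathbf W_{ij}.
$$
Since $d_{ij}\le1$, (A2) follows from (4). ∎

### C.3. Heat Kernel on Trees

**Proof of Corollary 3.** For small $h$, divide each edge into equal pieces of length in $(3h/2,2h]$, and take all their endpoints as nodes. Put $c_{kl}=1/d_{kl}$ for adjacent nodes, $c_{kk}=1/h$, and $c_{kl}=0$ otherwise. Let $m_k$ be the $\nu$-integral of the piecewise linear hat function at $k$.

Here $V_k=m_k$, and nodes within distance $3h$ are equal or adjacent. So (A2) holds. Let $V_\nu$ denote the volumes for $\nu$. For $r\ge h$, the discrete volumes satisfy
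$$
V_\nu(s,r/2)\lesssim V(s,r)\le V_\nu(s,r+2h).
$$
For $r\ge4h$, the lower bound holds because the hat functions sum to one. For smaller $r$, it follows from doubling and $m_k\ge V_\nu(k,h)/3$, applied to a node within $h$ of $s$. Hence (A1) holds uniformly in $h$, and $V\asymp V_\nu$ for radii in $[h,1]$.

We next show that the densities $\mathbf P^t(k,l)/m_l$ converge uniformly to the continuous heat kernel. General invariance principles on trees are proved by Athreya et al. (2017), but here a direct argument is available.

Fix a vertex $s_0$, and let $G(x,y)$ be the length of $[s_0,x]\cap[s_0,y]$. This continuous kernel is the Green function grounded at $s_0$, both on the tree and on each of the graphs. Center it in both variables with respect to $m$ or $\nu$, and call the resulting kernel and its integral operator $\Gamma$. In each case, $\Gamma$ vanishes on constants and inverts the non-negative generator on functions of mean zero. So the heat kernel is the reciprocal of the total mass plus
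$$
\big(\Gamma(x,\cdot),\,\phi(\Gamma)\Gamma(y,\cdot)\big)_{L^2},\qquad\phi(\xi)=\xi^{-2}e^{-t/\xi},\quad\phi(0)=0 .
$$

As $h\to0$, the measures $m$ converge weakly to $\nu$. If $\phi$ is replaced by a polynomial, the displayed expression therefore converges uniformly in $x$ and $y$. The kernels $\Gamma$ are uniformly bounded, and their spectra lie in a common compact subinterval of $[0,\infty)$. Uniform polynomial approximation of $\phi$ on this interval proves the claim.

Choose nodes $i_h,j_h$ within $h$ of $x,y$. By the claim and weak convergence, $H_t(i_h,j_h)$ tends to the continuous Hellinger distance for each $t$. The $k$-th terms of $d_{\rm HDD}$ and $d_{\max}$ are $O(2^{-k\alpha})$, so both distances converge. Moreover $|d_r(i_h,j_h)-d_r(x,y)|\le2h$, and the error terms in (2) tend to zero. Theorem 1 gives $d_{\rm HDD}\asymp\Phi$ in the limit. Corollary 1 and Theorem 2 pass to the limit in the same way. ∎
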